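# A Finite Basis for the Closure Problem over Reflexive Awareness Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The closure problem of dynamic epistemic logic asks which event models can be executed in a class of models without leaving it. Existing closure theorems treat particular classes. We consider every class of reflexive models that is closed under change of valuation, finite disjoint unions and bounded morphic images, and we ask for safety under all preconditions. For each such class, the frames on which effect-free event models are safe, if there are any, are defined by finitely many regular path conditions. They can be recognised in polynomial time, and they are generated by a single finite frame. The class itself need not be axiomatisable or decidable. The proof rests on a Birkhoff-style theorem for finite reflexive frames. With one agent there are exactly ten non-empty solutions, and with S5 agents the only further conditions that arise are inclusions between relations. Effects on awareness sets are covered when the class is given by a class of frames and finitely many universal schemas. Given infinitely many objects, the same description applies to the event frames whose reduction axioms conservatively extend a consistent normal extension of KT. Without reflexivity, with fixed preconditions, or with infinitely many schemas, there are continuum many solutions, some of them undecidable.

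## 1 Introduction

Dynamic epistemic logic (DEL; [3, 5]) represents an action by an event model and its outcome by a product update. Updating a model from an intended class may produce a model outside that class. Finding event models for which this never happens is the *closure problem*. It matters for modelling, because an unsafe action destroys the assumptions under which the model was interpreted. It also matters for axiomatisation, because without closure the dynamic axioms can prove new static theorems [2].

Closure theorems have been obtained for one kind of property at a time. A universal Horn property of the accessibility relations is preserved by events that share it [4, 5]. Aucher [1] treats seriality. In the setting of awareness [8], Proietti and Yuste-Ginel [16], and then Proietti, Velázquez-Quesada and Yuste-Ginel [15], study properties linking accessibility to the objects available to each agent. The central result of [15] is a finite table of sufficient conditions for eight such properties. Its entries mention relations and effects only, so they work for all preconditions. This raises a general question. Does every class have a finite table of this kind, one that is also necessary, and what can its entries be?

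We answer this question for knowledge, that is, for reflexive models. Take any class of them that is closed under change of valuation, finite disjoint unions and bounded morphic images. We show that its safe effect-free events are described exactly by a finite table, and we identify all the tables that occur. We also show that the frames of these events, if there are any, are generated by one finite frame. Thus the closure problem has only countably many answers, all decidable in polynomial time, although the subframe logics above S4 already form a continuum [7]. Effects can be added when the class is given by a class of frames and finitely many universal schemas. The proof establishes that the table exists, but does not compute it from a description of the class.

Our main tool characterises the classes of finite reflexive frames that are closed under subframes, products, disjoint unions and bounded morphic images. It is in the spirit of Reiterman's theorem for finite algebras [17], but with a finite basis in every case. Our conditions extend familiar tree-shaped Horn conditions [12, 14] by tests for lying on a cycle. The use of subwords and Higman's lemma [10] for reflexive graphs comes from the work of Quilliot, Pouzet and others on products and retracts, surveyed in [11]. Our way of cutting paths into rounds is a variant of Hébrard's arch factorisation [9]. What is new in the argument is the construction of finite covers that respect cycles.

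Section 2 introduces the framework and states the theorem on frames. Section 3 applies it to the closure problem and shows that its restrictions are needed. Section 4 turns to reduction axioms, and Section 5 concludes. Full proofs are in the Appendix.

## 2 Basic framework

Fix a finite non-empty set $\mathsf{Ag}$ of agents, a countably infinite set $\mathsf{At}$ of variables, and a countable non-empty set $\mathbf O$ of objects. A *frame* is a non-empty set $W$ with a binary relation $R_i$ for each agent $i$. It is *reflexive* if every $R_i$ is. We write $R_=$ for the identity relation. A *subframe* is the restriction of a frame to a non-empty subset. In a *product*, two tuples are related iff they are related in every coordinate. For other standard notions, see [6].

**Definition 1 ($\mathbf O$-model [15]).** An *$\mathbf O$-model* $\mathcal M=(W,R,\mathcal O,V)$ is a frame with a valuation $V$ and a set $\mathcal O_i(w)\subseteq\mathbf O$ for each agent $i$ and world $w$. The language $\mathcal L$ is the multimodal language with additional atoms $\mathrm O_i o$, true at $w$ iff $o\in\mathcal O_i(w)$. Bounded morphisms of $\mathbf O$-models preserve these atoms as well as the variables.

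**Definition 2 (Admissible class).** A non-empty class of reflexive $\mathbf O$-models is *admissible* if it is closed under change of valuation, finite disjoint unions and bounded morphic images.

For example, the $\mathbf O$-models on the frames of any consistent normal extension of KT form an admissible class. So do those on its finite frames.

**Awareness properties.** A *universal schema* is built from $\mathrm O_i x$ and $\neg\mathrm O_i x$ by $\wedge$, $\vee$ and the $\Box_i$, where $x$ ranges over object variables. Its *instances* replace distinct variables by distinct objects. Each individual or group property of [15] is expressed by finitely many such schemas. Preservation, for instance, is $\neg\mathrm O_ix\vee\Box_i\mathrm O_ix$.

Let $\mathfrak F$ be a class of reflexive frames closed under finite disjoint unions and bounded morphic images, and let $\Gamma$ be a set of universal schemas. We write $\mathfrak M(\mathfrak F,\Gamma)$ for the class of $\mathbf O$-models on frames in $\mathfrak F$ in which all instances of $\Gamma$ are true everywhere. It is admissible whenever it is non-empty.

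### 2.1 Some properties of finite frames

**Definition 3 (Variety).** A *variety* is a non-empty class of finite reflexive frames closed under subframes, binary products, binary disjoint unions and bounded morphic images.

An *$i$-edge* is a triple $(x,i,y)$ with $xR_iy$. For $B\subseteq\mathsf{Ag}$, a *$B$-path* is a path whose edges belong to agents in $B$. A *$B$-component* is a class of worlds under mutual reachability by $B$-paths.

A *letter* $i^B$ is an agent $i$ with a *tag* $B$, where either $i\in B\subseteq\mathsf{Ag}$ or $B=\infty$. Tags are ordered by inclusion, with $\infty$ on top, and we write $i$ for $i^\infty$. For $B\neq\infty$, put
$$R_{i^B}=\{(x,y)\in R_i \mid x \text{ and } y \text{ lie in the same } B\text{-component}\}.$$
For a word $u$, the relation $R_u$ is the composition of the relations of its letters. For the empty word $\varepsilon$ it is the identity.

**Definition 4 (Fork clause).** A *fork* is a pair $(u,v)$ of words such that the tags occurring in them form a chain and never decrease along $u$ or along $v$. It *joins* $x$ to $y$ if $zR_ux$ and $zR_vy$ for some world $z$, called the *apex*.

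A *fork clause* is a triple $(u,v;c)$, where $(u,v)$ is a fork and $c\in\mathsf{Ag}\cup\{=\}$. It *holds* in a frame if $xR_cy$ whenever $(u,v)$ joins $x$ to $y$.

A *regular clause* $(K,K';c)$ is the set of all $(u,v;c)$ with $u\in K$ and $v\in K'$, where $K$ and $K'$ are regular languages and $K\times K'$ consists of forks. It holds if all its members do.

Table 1 gives some examples.

| Property | Clause |
|---|---|
| $R_i$ is symmetric | $(i,\varepsilon;i)$ |
| $R_i$ is transitive | $(\varepsilon,ii;i)$ |
| $R_i\subseteq R_j$ | $(\varepsilon,i;j)$ |
| $R_i$ has no cycles other than loops | $(\varepsilon,i^{\{i\}};=)$ |
| $(R_i\cup R_j)^*\subseteq R_k$ | $(\{\varepsilon\},\{i,j\}^*;k)$ |

*Table 1: Some fork clauses and a regular clause.*

**Theorem 1 (Finite basis).** *For a class $\mathfrak E$ of finite reflexive frames, the following are equivalent.*

1. *$\mathfrak E$ is a variety.*
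2. *Among finite reflexive frames, $\mathfrak E$ is defined by a set of fork clauses.*
3. *Among finite reflexive frames, $\mathfrak E$ is defined by finitely many regular clauses.*
4. *$\mathfrak E$ is the least variety containing some finite reflexive frame $U$.*

*In (4), $U$ can be chosen so that $\mathfrak E$ consists exactly of the bounded morphic images of subframes of finite powers of $U$. There are only countably many varieties, and membership in each is decidable in polynomial time.*

In two important cases the varieties can be listed. We use the following one-agent frames, with loops left implicit:
$$F_1: x\to y,\qquad F_2: x\leftrightarrow y,\qquad F_3: x\to y\to z,$$
$$F_4: x\leftrightarrow y\to z,\qquad F_5: x\leftrightarrow y\leftrightarrow z,\qquad F_6: x\to y\to z\to x.$$

**Proposition 1.**

(a) *With one agent, the varieties are exactly the ten classes of Table 2.*

(b) *With any number of agents, a variety of S5 frames is defined, among finite S5 frames, by inclusions $R_i\subseteq R_c$, where $i\in\mathsf{Ag}$ and $c\in\mathsf{Ag}\cup\{=\}$.*

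| Finite reflexive frames in which | Test frames contained |
|---|---|
| the relation is the identity | none |
| the relation is a partial order | $F_1$ |
| the relation is an equivalence | $F_2$ |
| the relation is a preorder | $F_1,F_2$ |
| the relation is symmetric | $F_2,F_5$ |
| all cycles are loops | $F_1,F_3$ |
| worlds in one component have the same successors | $F_1,F_2,F_3$ |
| every component is a clique | $F_1,\dots,F_4$ |
| every edge on a cycle is symmetric | $F_1,\dots,F_5$ |
| (no condition) | $F_1,\dots,F_6$ |

*Table 2: The one-agent varieties.*

## 3 Dynamics, semantically

**Definition 5 (Event $\mathbf O$-model and product update [15]).** An *event $\mathbf O$-model* $\mathcal E$ consists of a finite frame $E=(S,T)$, preconditions $\mathsf{pre}:S\to\mathcal L$, and disjoint finite sets $\mathsf{eff}^+_i(s),\mathsf{eff}^-_i(s)\subseteq\mathbf O$ for each agent $i$ and event $s$. It is *effect-free* if all these sets are empty.

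The update $\mathcal M\otimes\mathcal E$ is based on the subframe $\{(w,s)\mid\mathcal M,w\models\mathsf{pre}(s)\}$ of the product of the two frames, and is defined when this set is non-empty. The valuation is copied from $\mathcal M$, and
$$\mathcal O_i(w,s)=(\mathcal O_i(w)\cup\mathsf{eff}^+_i(s))\setminus\mathsf{eff}^-_i(s).$$

**The closure problem.** An event model *preserves* a class $\mathfrak M$ if every defined update of a member of $\mathfrak M$ is again in $\mathfrak M$. The conditions of [15] concern the *skeleton* of an event model, that is, its frame together with its effects.

**Definition 6 (Safety).** A skeleton is *safe* for $\mathfrak M$ if every event model with that skeleton preserves $\mathfrak M$. We write $\mathrm{Safe}(\mathfrak M)$ for the class of finite frames whose effect-free skeleton is safe.

An *effect schema* is a modal formula over atoms $+_ix$ and $-_ix$. In an instance, $\pm_io$ is true at an event $s$ iff $o\in\mathsf{eff}^\pm_i(s)$. A skeleton *satisfies* the schema if all its instances are true at all events.

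**Theorem 2 (Closure).** *Let $\mathfrak M$ be admissible.*

(a) *$\mathrm{Safe}(\mathfrak M)$ is empty or a variety, and every variety arises in this way. In particular, a non-empty $\mathrm{Safe}(\mathfrak M)$ is defined by finitely many regular clauses and generated by one finite frame.*

(b) *If $\mathfrak M=\mathfrak M(\mathfrak F,\Gamma)$ with $\Gamma$ finite, there is a finite set $\Gamma^\dagger$ of effect schemas such that a skeleton is safe iff its frame is in $\mathrm{Safe}(\mathfrak M)$ and it satisfies $\Gamma^\dagger$.*

*For each fixed class, safety is decidable in polynomial time: for effect-free skeletons under (a), and for all skeletons under (b).*

Every variety contains the one-point frame, which is the frame of public announcements. So $\mathrm{Safe}(\mathfrak M)$ is non-empty exactly when $\mathfrak M$ is closed under submodels.

**Remark 1.** Finite generation has a dynamic reading. Composing event models multiplies their frames, and preconditions select subframes. If $D$ maps onto $E$ by a bounded morphism, any event model on $E$ can be copied to $D$, and the two updates are bisimilar. Thus every safe frame comes from a single pattern of observation $U$ by repetition, restriction and the merging of bisimilar events.

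**Example 1.** For one agent, the closure problem for effect-free events comes down to testing the one-point frame and $F_1,\dots,F_6$. Take the models on S4.3 frames, that is, on preorders in which any two successors of a world are comparable. The frame $F_2$ is safe, since duplicating and deleting worlds creates no incomparable successors. The frame $F_1$ is not, since $F_1\times F_1$ has such successors. Nor is $F_5$, which is not transitive. By Table 2, the safe frames are exactly the finite equivalence relations.

None of the three restrictions in Theorem 2 can be dropped.

**Theorem 3 (Limits).** *In each setting below there are classes $\mathfrak M_N$, for $N\subseteq\{2,3,\dots\}$, and a computable sequence of events whose $k$-th member is safe for $\mathfrak M_N$ (in (b): preserves $\mathfrak M_N$) iff $k\notin N$.*

(a) *The classes meet Definition 2 except for reflexivity, and the events are effect-free skeletons. This is possible with one agent, and also with three agents and K45 frames.*

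(b) *The classes are admissible, there are two agents, and the events are effect-free event models with the fixed precondition $\top$.*

(c) *The classes have the form $\mathfrak M(\mathfrak F,\Gamma)$ with $\Gamma$ possibly infinite, there are two agents, and the events are skeletons.*

*So in each setting the closure problem has continuum many answers, some of them undecidable.*

## 4 Dynamics, syntactically

In [15], closure is used to show that replacement of equivalents is sound. We now describe exactly when this method of axiomatisation works for a logic of knowledge.

Let $\mathsf L$ be a consistent normal logic containing $\Box_ip\to p$ for every agent $i$. It need not be Kripke complete. Let $\mathsf L_{\mathbf O}$ be the set of substitution instances of its theorems in $\mathcal L$.

**Definition 7 (Dynamic logic).** Let $\mathfrak E$ be a class of finite frames. The system $\mathsf L^!(\mathfrak E)$ has modalities $[\mathcal E,s]$ for all event $\mathbf O$-models with frames in $\mathfrak E$. It adds $\mathsf L_{\mathbf O}$ to the minimal normal logic, together with the reduction axioms of [15] and the rule of replacement of equivalents. It is *conservative* if all its theorems in $\mathcal L$ belong to $\mathsf L_{\mathbf O}$.

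We use two standard facts, for which see the proof of Theorem 3 in [15]. The reduction axioms are valid in all $\mathbf O$-models. Together with replacement, they prove every formula equivalent to a formula of $\mathcal L$ that has the same truth value in every pointed $\mathbf O$-model.

**Theorem 4 (Reduction axioms).** *Suppose that $\mathbf O$ is infinite. For each $\mathsf L$ as above there is a class $\mathrm{Safe}(\mathsf L)$, either empty or a variety, such that*
$$\mathsf L^!(\mathfrak E)\text{ is conservative}\quad\text{iff}\quad\mathfrak E\subseteq\mathrm{Safe}(\mathsf L).$$
*In that case $\mathsf L^!(\mathfrak E)$ is sound and strongly complete for the reflexive $\mathbf O$-models of $\mathsf L_{\mathbf O}$.*

*With one agent, $\mathrm{Safe}(\mathsf L)$ takes exactly seven values as $\mathsf L$ varies: the empty class, and the classes of finite frames of KT, KTB, S4, Grz, S5 and Triv.*

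## 5 Conclusion and future work

For reflexive models, finite closure tables are the general rule. Every admissible class has an exact one for effect-free skeletons, and its non-trivial entries can always be written as regular clauses. Theorem 3 shows that this depends on the factivity of knowledge: it already fails for introspective belief.

Two questions remain. The first is to find conditions on a finite axiomatisation of $\mathsf L$ under which the table for $\mathrm{Safe}(\mathsf L)$ can be computed. The second is to bound, for a fixed generator $U$, the power of $U$ needed to obtain a safe frame of a given size. This would measure how many primitive actions are needed to carry out a complex one.

## References

[1] G. Aucher (2008): Consistency preservation and crazy formulas in BMS. *JELIA 2008*, LNCS 5293.

[2] P. Balbiani, H. van Ditmarsch, A. Herzig & T. de Lima (2012): Some truths are best left unsaid. *Advances in Modal Logic* 9.

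[3] A. Baltag, L. S. Moss & S. Solecki (1998): The logic of public announcements, common knowledge, and private suspicions. *TARK 1998*.

[4] A. Baltag & B. Renne (2016): Dynamic epistemic logic. *Stanford Encyclopedia of Philosophy*.

[5] J. van Benthem (2011): *Logical Dynamics of Information and Interaction*. Cambridge University Press.

[6] P. Blackburn, M. de Rijke & Y. Venema (2001): *Modal Logic*. Cambridge University Press.

[7] A. Chagrov & M. Zakharyaschev (1997): *Modal Logic*. Oxford University Press.

[8] R. Fagin & J. Y. Halpern (1987): Belief, awareness, and limited reasoning. *Artificial Intelligence* 34.

[9] J.-J. Hébrard (1991): An algorithm for distinguishing efficiently bit-strings by their subsequences. *Theoretical Computer Science* 82.

[10] G. Higman (1952): Ordering by divisibility in abstract algebras. *Proceedings of the London Mathematical Society* (3) 2.

[11] M. Kabil & M. Pouzet (2020): Generalized metric spaces. Relations with graphs, ordered sets and automata: a survey. arXiv:2002.03019.

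[12] S. Kikot, A. Kurucz, Y. Tanaka, F. Wolter & M. Zakharyaschev (2019): Kripke completeness of strictly positive modal logics over meet-semilattices with operators. *Journal of Symbolic Logic* 84.

[13] A. Kurz & A. Palmigiano (2013): Epistemic updates on algebras. *Logical Methods in Computer Science* 9(4).

[14] J. Michaliszyn, J. Otop & E. Kieroński (2015): On the decidability of elementary modal logics. *ACM Transactions on Computational Logic* 17(1).

[15] C. Proietti, F. R. Velázquez-Quesada & A. Yuste-Ginel (2023): An abstract look at awareness models and their dynamics. *TARK 2023*, EPTCS 379.

[16] C. Proietti & A. Yuste-Ginel (2021): Dynamic epistemic logics for abstract argumentation. *Synthese* 199.

[17] J. Reiterman (1982): The Birkhoff theorem for finite algebras. *Algebra Universalis* 14.

## Appendix

A *subword* of a word is obtained by deleting letters. In a reflexive frame every letter denotes a reflexive relation, so $R_{u'}\subseteq R_u$ whenever $u'$ is a subword of $u$.

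### A.1 Fork clauses are preserved

**Lemma 1.** *The finite reflexive frames in which a given fork clause holds form a variety.*

*Proof.* Every clause holds in the one-point reflexive frame. Homomorphisms map $B$-components into $B$-components, so they preserve each $R_u$. Applied to inclusions and projections, this gives closure under subframes and products. Closure under disjoint unions is immediate.

Let $g:D\to E$ be a surjective bounded morphism of finite reflexive frames, and let $(u,v)$ join $x$ to $y$ in $E$ with apex $z$. It suffices to show that $(u,v)$ joins a preimage of $x$ to a preimage of $y$.

Let $B_1\subsetneq\dots\subsetneq B_r$ be the tags of the fork other than $\infty$. Let $K_j$ be the $B_j$-component of $z$. Let $D_j$ be the graph on $g^{-1}(K_j)$ formed by the edges of agents in $B_j$, so that $D_1\subseteq\dots\subseteq D_r$. Call a strongly connected component of $D_j$ *terminal* if no edge of $D_j$ leaves it.

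Since $D_j$ is finite, each of its points reaches a terminal component. From there it reaches a preimage of $z$ in that component, by lifting a path of $K_j$ with the back condition. Start at any preimage of $z$, and do this for $j=r,r-1,\dots,1$. A move in $D_j$ cannot leave a terminal component of $D_k$ for $k>j$. So we end at a preimage $z'$ of $z$ that lies in a terminal component of every $D_j$.

Lift both arms of the fork, starting from $z'$. Consider an edge with tag $B_j$. The earlier tags on its arm are subsets of $B_j$, so the arm up to and including this edge is a $B_j$-path inside $K_j$. Its lift is a path in $D_j$, and therefore stays in the terminal component of $z'$. Hence the lifted edge lies within a $B_j$-component of $D$, as its tag requires. ∎

### A.2 Steering along paths

Fix $n\ge1$. Let $G$ be a finite reflexive frame. A *path* in $G$ is a first point followed by a possibly empty sequence of consecutive edges. Its *label* is the word of the agents of these edges.

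Let $\Pi$ be a prefix-closed set of paths. A *walker* on $\Pi$ in a frame $F$ is a map $h:\Pi\to F$ such that $h(\pi)\,R_i\,h(\pi e)$ whenever $e$ is an $i$-edge and $\pi e\in\Pi$.

We describe walkers by a token that moves in $F$ while a path of $G$ is read. If $F$ is reflexive, the token may always stay where it is. It may also *follow* a chosen path of $F$: it advances when the edge being read has the same agent as its own next edge, and stays otherwise. It has reached the end once the label of the chosen path is a subword of the label read.

A *$B$-fork* is a fork whose agents lie in $B$ and whose tags are $\infty$ or subsets of $B$. Call $\Pi$ *$B$-tame* if it has a partition into finitely many *cells* with the following properties.

* **(T1)** The paths in a cell $C$ have the same first point and the same last point, written $\mathrm{end}(C)$.
* **(T2)** For any cells $C,D$ with the same first point, some $B$-fork joins $\mathrm{end}(C)$ to $\mathrm{end}(D)$ in $G$ and *steers* $(C,D)$. This means that, whenever the fork joins $x$ to $y$ in a reflexive frame $F$ with at most $n$ worlds, some walker on $\Pi$ in $F$ is constantly $x$ on $C$ and constantly $y$ on $D$.

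Here $C=D$ is allowed. Both properties survive finite refinement of the partition.

**Lemma 2.** *Let $\Delta$ be a set of edges of agents in $B$. Let $\Pi_1,\Pi_2$ be $B$-tame sets of $B$-paths, and suppose that no path of $\Pi_1$ uses an edge of $\Delta$. Then $\Pi_1\cup\Pi_1\Delta\Pi_2$ is $B$-tame, where $\Pi_1\Delta\Pi_2$ is the set of paths $\pi_1e\pi_2$ with $\pi_1\in\Pi_1$, $e\in\Delta$ and $\pi_2\in\Pi_2$.*

*Proof.* The set is prefix-closed. The factorisation $\pi_1e\pi_2$ is unique, because $e$ is the first edge from $\Delta$.

Deleting cycles turns any path into one with the same endpoints and fewer than $|G|$ edges. Refine the partition of $\Pi_2$ according to the label of such a shortened path. Each cell $C_2$ then has a word $\lambda(C_2)$ that labels a path from its first point to its last, and is a subword of the label of each of its members.

Take as cells the *short* cells $C_1$ of $\Pi_1$ and the non-empty *long* cells $C_1eC_2$. Then (T1) holds. Let $C,D$ have the same first point.

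**Case: $C=C_1eC_2$ and $D=D_1eD_2$, with the same edge $e$.** Both $C_2$ and $D_2$ start at the target of $e$. Use their fork. Given $x,y$ and $F$, take the corresponding walker $h_2$ on $\Pi_2$. The token waits at the value of $h_2$ on the empty path at the target of $e$. If the first edge from $\Delta$ is $e$, the token moves according to $h_2$ from then on. Otherwise it never moves.

**Case: all other pairs.** Let $C_1,D_1$ be the initial cells of $C,D$, and let $(u,v)$ be their fork. If $C=C_1eC_2$ with $e$ an $i$-edge, append $i\,\lambda(C_2)$ to $u$, with all new tags $\infty$. Extend $v$ likewise if $D$ is long. The result is a $B$-fork joining $\mathrm{end}(C)$ to $\mathrm{end}(D)$.

Suppose it joins $x$ to $y$ in $F$. Let $x',y'$ be the worlds reached after the initial parts $u,v$. Until an edge from $\Delta$ is read, the token uses a walker on $\Pi_1$ that is $x'$ on $C_1$ and $y'$ on $D_1$.

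If $C=C_1eC_2$ and a path of $C_1$ is continued by $e$, the token follows the rest of the arm from $x'$ to $x$, starting as $e$ is read. By the choice of $\lambda(C_2)$, it is at $x$ on every path of $C$. We treat $D$ in the same way. These instructions cannot conflict, since two long cells have different edges from $\Delta$ in this case. After any other first edge from $\Delta$, the token stays. For a short cell $C$ we have $x=x'$, so nothing more is needed, and likewise for $D$. ∎

**Lemma 3.** *For every finite reflexive frame $G$ and every $B\subseteq\mathsf{Ag}$, the set of all $B$-paths of $G$ is $B$-tame.*

*Proof.* We use induction on $|B|$, for all $G$ at once. If $B=\emptyset$, all paths are empty. Take singleton cells and the fork $(\varepsilon,\varepsilon)$.

Let $B=\{b_1,\dots,b_m\}$ be non-empty. In Steps 1–3 we assume that $G$ is a single $B$-component.

**Step 1: paths that avoid a subword.** For a non-empty word $\sigma$ over $B$, let $\Pi_\sigma$ be the set of $B$-paths whose label does not have $\sigma$ as a subword. For $b\in B$, the set $\Pi_b$ consists of the $(B\setminus\{b\})$-paths, so it is $B$-tame by the induction hypothesis. If $\Delta_b$ is the set of $b$-edges, then
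$$\Pi_{b\sigma}=\Pi_b\cup\Pi_b\Delta_b\Pi_\sigma .$$
By Lemma 2, every $\Pi_\sigma$ is $B$-tame. Put $\rho=(b_1\cdots b_m)^n$ and $\Pi^*=\Pi_{\rho^5}$.

**Step 2: the cells.** Read a $B$-path from left to right. Place a *cut* at its start, and a new cut as soon as the label read since the last cut has $\rho$ as a subword. Number the cuts $0,1,2,\dots$, and call the part between consecutive cuts a *round*.

A path belongs to $\Pi^*$ iff it has at most four complete rounds. Every word over $B$ of length at most $n$ is a subword of $\rho$. Hence one round lets a token travel between any two worlds of a $B$-component with at most $n$ worlds, without leaving that component.

For a $B$-path $\pi$, let $\bar\pi$ be $\pi$ preceded by loops labelled $\rho^4$. Let $N(\pi)\geq4$ be the number of the last cut of $\bar\pi$. For $r\in\mathbb Z_5$, an *$r$-cut* is a cut whose number is $r$ modulo 5. Let $\pi_r$ be the part of $\bar\pi$ after its last $r$-cut. It has $(N(\pi)-r)\bmod5$ complete rounds, so $\pi_r\in\Pi^*$.

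Put two paths in the same cell if they have the same first point, the same value of $N$ modulo 5, and, for each $r$, parts $\pi_r$ in the same cell of $\Pi^*$. There are finitely many cells, and (T1) holds.

**Step 3: steering.** Let $C,D$ be cells on which $N$ is $p$ and $q$ modulo 5, respectively. Choose $r\in\mathbb Z_5\setminus\{p,p+1,q,q+1\}$. For $\pi\in C\cup D$, the part $\pi_r$ then has one, two or three complete rounds. Let $C_r,D_r$ be the cells of $\Pi^*$ containing these parts.

It suffices to find a walker $h'$ on all $B$-paths with the required values on the paths $\bar\pi$, since $\pi\mapsto h'(\bar\pi)$ is again a walker.

**Case: $C_r$ and $D_r$ have different first points.** Take the label of a $B$-path from $\mathrm{end}(C)$ to $\mathrm{end}(D)$, and give all its letters the tag $B$. Call the result $v$. As $G$ is one $B$-component, $(\varepsilon,v)$ joins these two points.

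If this fork joins $x$ to $y$ in $F$, then $x$ and $y$ lie in one $B$-component. The token starts at $x$. At each $r$-cut it sets off for $x$ if the path is at the first point of $C_r$, and for $y$ otherwise. It arrives within one round and waits for the next $r$-cut. Since $\pi_r$ contains a complete round, the token ends at $x$ for $\pi\in C$ and at $y$ for $\pi\in D$.

**Case: $C_r$ and $D_r$ have the same first point $g$.** Let $(u,v)$ be their fork from (T2) for $\Pi^*$. Replace each tag $\infty$ by $B$, obtaining $(u',v')$. This is still a $B$-fork, because the other tags are subsets of $B$. It still joins $\mathrm{end}(C)$ to $\mathrm{end}(D)$, because $G$ is one $B$-component.

Suppose that $(u',v')$ joins $x$ to $y$ in $F$. Both arms, and all the cycles that witness their tags, lie in the $B$-component $F'$ of the apex. So $(u,v)$ joins $x$ to $y$ in the subframe $F'$. Take a walker $h$ on $\Pi^*$ in $F'$ that is $x$ on $C_r$ and $y$ on $D_r$. Let $z_0$ be its value on the empty path at $g$.

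The token starts at $z_0$, waits for the first $r$-cut, and will be at $z_0$ at every $r$-cut. If the path is at $g$ at such a cut, the token moves according to $h$ during the next four rounds. Otherwise it stays during those rounds. In the fifth round it returns to $z_0$ inside $F'$.

For $\pi\in C\cup D$, the part $\pi_r$ starts at $g$ and has at most three complete rounds. So the token ends at $h(\pi_r)$, which is $x$ or $y$ as required.

**Step 4: arbitrary $G$.** Let $\Pi^0$ be the set of $B$-paths that stay within one $B$-component. Apply Steps 1–3 to each component. A fork that joins two points in a subframe also joins them in $G$, and a walker for one component extends by a constant to the paths in the others. Hence $\Pi^0$ is $B$-tame.

Let $\Delta$ be the set of edges of agents in $B$ between different $B$-components, and put $\Pi^{j+1}=\Pi^0\cup\Pi^0\Delta\Pi^j$. Each $\Pi^j$ is $B$-tame by Lemma 2. A $B$-path cannot re-enter a component that it has left, so $\Pi^{|G|}$ is the set of all $B$-paths. ∎

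**Lemma 4.** *Let $U$ and $E$ be finite reflexive frames. Suppose that every fork clause that holds in $U$ holds in $E$. Then, for some $m\geq1$, $E$ is a bounded morphic image of a finite disjoint union of subframes of $U^m$.*

*Proof.* Apply Lemma 3 with $n=|U|$, $G=E$ and $B=\mathsf{Ag}$.

Consider cells $C,D$ with the same first point, and $c\in\mathsf{Ag}\cup\{=\}$ such that $\mathrm{end}(C)\,R_c\,\mathrm{end}(D)$ fails. Let $(u,v)$ be the fork from (T2). The clause $(u,v;c)$ fails in $E$, and hence in $U$. So $(u,v)$ joins two worlds $x,y$ of $U$ for which $xR_cy$ fails. Choose a walker in $U$ that is $x$ on $C$ and $y$ on $D$.

There are finitely many such triples $(C,D,c)$. Their walkers, together with one constant walker, form a walker $H$ in a finite power $U^m$. By construction, for paths $\pi,\pi'$ with the same first point and for every $c$,
$$H(\pi)\,R_c\,H(\pi')\quad\Longrightarrow\quad\mathrm{end}(\pi)\,R_c\,\mathrm{end}(\pi'). \tag{$*$}$$

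For $s\in E$, let $X_s$ be the subframe of $U^m$ on the values of $H$ at paths starting from $s$. Define $g_s:X_s\to E$ by $g_s(H(\pi))=\mathrm{end}(\pi)$.

By $(*)$ for equality, $g_s$ is well defined. By $(*)$ for the agents, it is a homomorphism. If $\mathrm{end}(\pi)R_it$, extend $\pi$ by the corresponding edge $e$. Then $H(\pi)R_iH(\pi e)$ and $g_s(H(\pi e))=t$, which is the back condition. The range of $g_s$ contains $s$. So the $g_s$ together map the disjoint union of the $X_s$ onto $E$. ∎

### A.3 Proofs of the main statements

**Proof of Theorem 1.** The implications (3)⇒(2) and (4)⇒(1) are immediate, and (2)⇒(1) follows from Lemma 1.

Assume (1), and let $\mathrm{Th}$ be the set of fork clauses that hold throughout $\mathfrak E$. Put $(u',v';c)\le(u,v;c)$ if $u'$ is a subword of $u$ and $v'$ is a subword of $v$. If a clause fails in a reflexive frame, so does every larger clause.

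Higman's lemma [10] says that the subword order over a finite alphabet is a well-quasi-order. So $\le$ is one too. Hence there are finitely many clauses $(u_j,v_j;c_j)$ such that a clause is outside $\mathrm{Th}$ iff it lies above one of them.

For each $j$, choose a frame in $\mathfrak E$ in which $(u_j,v_j;c_j)$ fails. Let $U\in\mathfrak E$ be the disjoint union of these frames and two one-point frames. The clauses that hold in $U$ are exactly those of $\mathrm{Th}$. By Lemma 4, every finite reflexive frame satisfying $\mathrm{Th}$ belongs to the least variety containing $U$, and hence to $\mathfrak E$. This proves (2) and (4).

The two isolated points of $U$ give $2^k$ mutually unrelated points in $U^k$. So a finite disjoint union of subframes of $U^m$ is isomorphic to a subframe of some $U^{m+k}$. This gives the stronger form of (4).

For (3), fix $c$ and a chain of tags. The words whose tags belong to this chain and never decrease form a regular language. Split it into finitely many regular pieces, according to which of the words $u_j,v_j$ occur as subwords. Whether $(u,v;c)\in\mathrm{Th}$ depends only on the pieces containing $u$ and $v$. There are finitely many chains, so $\mathrm{Th}$ is a finite union of regular clauses.

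Countability follows from (4). To test a fixed regular clause $(K,K';c)$ in a given frame, first compute the $B$-components. Then compute $\bigcup_{u\in K}R_u$ and $\bigcup_{v\in K'}R_v$ by reachability in the product with a fixed finite automaton, and check all triples $z,x,y$. This takes polynomial time. ∎

**Proof of Proposition 1.** (a) Let $a$ be the agent, and write $\dot a$ for $a^{\{a\}}$. Forks have the form $u=\dot a^ka^l$, $v=\dot a^ma^n$.

A clause $(u,v;=)$ is trivial if $uv$ is empty. It says that $R$ is the identity if $l+n>0$, and that all cycles are loops otherwise. Now consider $(u,v;a)$.

* If $l>0$, the clause implies symmetry, and then $R_{\dot a}=R$. So it is equivalent to symmetry if $|uv|=1$, and to symmetry with transitivity otherwise.
* If $l=0<k$, the clause implies $(\dot a,\varepsilon;a)$, which says that $R_{\dot a}$ is symmetric. It is equivalent to this together with $(\varepsilon,\dot a^kv;a)$.
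* If $u=\varepsilon$ and $n\ge2$, it is equivalent to transitivity.
* If $u=\varepsilon$, $n=1$ and $m\geq1$, it says that worlds in one component have the same successors.
* If $u=\varepsilon$, $n=0$ and $m\ge2$, it says that components are cliques.
* In the remaining cases it is trivial.

By Theorem 1, the varieties are given by conjunctions of these properties. In the last five rows of Table 2, each condition implies the next. Transitivity implies that worlds in one component have the same successors. Symmetry implies that edges on cycles are symmetric. It gives an equivalence when components are cliques, and the identity when all cycles are loops. So every conjunction is one of the ten listed. The second column of the table shows that these are distinct.

(b) In an S5 frame, $R_{i^B}=R_i$ and every $R_c$ is an equivalence. So $(u,v;c)$ holds iff $R_i\subseteq R_c$ for each agent $i$ occurring in $uv$. Apply Theorem 1. ∎

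**Proof of Theorem 2.** (a) Let $\mathcal M\in\mathfrak M$ have domain $W$, let $E$ be a finite frame with domain $S$, and let $\emptyset\neq X\subseteq W\times S$. Write $\mathcal M[X]$ for the model on the subframe $X$ of the product, with object sets and valuation copied from the first coordinate.

Every effect-free update has this form. Conversely, every $\mathcal M[X]$ is such an update, up to a change of valuation: give each event $s$ its own variable as precondition, and interpret that variable as $\{w\mid(w,s)\in X\}$. Hence $E\in\mathrm{Safe}(\mathfrak M)$ iff all the models $\mathcal M[X]$ belong to $\mathfrak M$.

Taking $X=W\times S$ shows that safe frames are reflexive. Closure under subframes is clear. The other three conditions are checked as follows.

* If $X\subseteq W\times S_1\times S_2$, then $\mathcal M[X]\cong(\mathcal M[W\times S_1])[X]$. This gives closure under products.
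* For a disjoint union of two frames, $\mathcal M[X]$ is the disjoint union of at most two models of the same form, one for each frame.
* Let $g:E\to E'$ be a surjective bounded morphism and $X'\subseteq W\times S'$. Let $X$ be the preimage of $X'$ under $\mathrm{id}\times g$. This map is a bounded morphism from $\mathcal M[X]$ onto $\mathcal M[X']$.

So $\mathrm{Safe}(\mathfrak M)$ is empty or a variety.

Now let $\mathfrak E$ be a variety, and let $\mathfrak M$ be the admissible class of all $\mathbf O$-models on its frames. Members of $\mathfrak E$ are safe, by closure under products and subframes. Updating a one-point model shows that every safe frame is in $\mathfrak E$.

(b) Let $h:\mathcal M'\to\mathcal M$ be a homomorphism that preserves object sets exactly. By induction, an instance of a universal schema that is true at $h(w)$ is true at $w$. This has two consequences.

First, effect-free updates preserve $\Gamma$. So a frame is in $\mathrm{Safe}(\mathfrak M)$ iff all updates with event models on it have their frames in $\mathfrak F$, a condition that does not depend on effects. Second, all updates with a given skeleton satisfy $\Gamma$ iff those with all preconditions $\top$ do. It remains to express this last condition by effect schemas.

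Fix an instance $\gamma(\bar o)$ of a member of $\Gamma$, of modal depth $d$. Call an event $s$ of a skeleton *good* if, for all $\mathcal M\in\mathfrak M$ and all worlds $w$, the formula $\gamma(\bar o)$ is true at $(w,s)$ in the update with preconditions $\top$.

Suppose that events $s,s'$ of two skeletons are $d$-bisimilar for the finitely many atoms $\pm_io$ with $o$ in $\bar o$. Then $(w,s)$ and $(w,s')$ are $d$-bisimilar for the corresponding atoms $\mathrm O_io$. So goodness is invariant under $d$-bisimilarity. This equivalence has finitely many classes, each definable by a modal formula [6]. Hence goodness is defined by a formula $\gamma^\dagger(\bar o)$.

The class $\mathfrak M$ is invariant under permutations of $\mathbf O$, so one schema $\gamma^\dagger$ serves for all tuples of distinct objects. Let $\Gamma^\dagger$ collect these schemas.

Finally, objects that occur in no effect of a given skeleton are interchangeable. So only polynomially many instances of $\Gamma^\dagger$ need checking. The bound on the running time now follows from Theorem 1. ∎

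**Proof of Theorem 3.** In (a) and (b) we give modally definable frame conditions $\theta_k$, and finite frames $E_k$ such that $E_k$ satisfies $\theta_j$ iff $j\ne k$. The class $\mathfrak M_N$ consists of the models of the stated kind whose frames satisfy $\theta_j$ for all $j\in N$. Each condition holds in the one-point reflexive frame and is preserved by products. In (a) the conditions are universal Horn, so they are also preserved by subframes. It follows that the $k$-th event, which has frame $E_k$, is safe (in (b): preserves the class) iff $E_k$ satisfies all these $\theta_j$, that is, iff $k\notin N$.

(a) For one agent, $\theta_k$ corresponds to $\Diamond^{k+2}\top\to\Box^k(\Diamond p\to\Box p)$. It says that, if a path of $k+2$ edges starts at $z$ and $zR^kx$, then $x$ has at most one successor.

Let $E_k$ be an irreflexive tree with two branches from the root. One has $k+2$ edges. The other has $k$ edges and leads to a node $x$ with two children, both leaves. Then $\theta_k$ fails. The only branching node with ancestors is $x$. It has no $j$-th ancestor for $j>k$. For $j<k$, the longest path from its $j$-th ancestor has $j+1$ edges. So $\theta_j$ holds for $j\neq k$.

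For K45, use agents $1,2,3$. Let $w_k$ be the word $3(12)^k3$, and let $\theta_k$ say that $R_{w_k}\subseteq R_3$. Let $E_k$ be a path labelled $w_k$, with an $i$-loop added at the target of each $i$-edge. Consecutive letters differ, so its relations are transitive and Euclidean. A path in $E_k$ labelled $w_j$ cannot use a loop after its first edge, so one exists only for $j=k$. The first and last points of $E_k$ refute $\theta_k$.

(b) For reflexive frames, let $\theta_k$ say that $R_1^{k^2}\subseteq R_2^k$. Let $E_k$ have domain $\{0,\dots,k(k-1)+1\}$, with $xR_1y$ iff $0\le y-x\le1$, and $xR_2y$ iff $0\le y-x\le k-1$. Then $\theta_j$ holds iff
$$\min\{j^2,\;k(k-1)+1\}\le j(k-1).$$
For $k\geq2$, this is so iff $j\ne k$.

(c) Put $\alpha=\mathrm O_1x\wedge\neg\mathrm O_2x$, $\beta=\neg\mathrm O_1x\wedge\mathrm O_2x$ and $\delta=\mathrm O_1x\wedge\mathrm O_2x$. A universal schema $\gamma_k$ says that no $R_1$-path has consecutive worlds with the pattern $\delta(\alpha\beta)^k\delta$. Let $\mathfrak M_N$ consist of the reflexive models of $\{\gamma_j\mid j\in N\}$.

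The $k$-th skeleton is an $R_1$-path of $2k+2$ events, with loops added for both agents. Its effects concern one object $o$, and impose this pattern on it. Instances for other objects are preserved, as in Theorem 2(b). A path with pattern $\delta(\alpha\beta)^j\delta$ for $o$ in an update projects to one in the skeleton, which forces $j=k$. So the skeleton is safe if $k\notin N$. If $k\in N$, updating a one-point model with preconditions $\top$ refutes $\gamma_k$. ∎

**Proof of Theorem 4.** We use updates of general frames, the relational counterpart of the algebraic updates of [13]. Let $(F,\mathcal A)$ be a general frame with domain $W$, and let $E$ be a finite frame with domain $S$. Call $X\subseteq W\times S$ *allowed* if each section $X_s=\{w\mid(w,s)\in X\}$ is in $\mathcal A$. A non-empty allowed set $X$, viewed as a subframe of $F\times E$, is a general frame with its allowed subsets. Indeed, for allowed $Y\subseteq X$, the section of $\Diamond_iY$ at $s$ is
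$$X_s\cap\bigcup_{sT_it}\Diamond_iY_t .$$

Let $\mathrm{Safe}(\mathsf L)$ consist of those $E$ for which every such $X$ validates $\mathsf L$ whenever $(F,\mathcal A)$ is reflexive and validates $\mathsf L$.

The one-point reflexive frame validates $\mathsf L$, since $\emptyset$ and the whole domain form a subalgebra of any reflexive general frame for $\mathsf L$. So members of $\mathrm{Safe}(\mathsf L)$ validate $\mathsf L$, and in particular are reflexive. The four closure arguments of Theorem 2(a) apply to allowed sets. For the last one, note that preimages of allowed sets under $\mathrm{id}\times g$ are allowed. Hence $\mathrm{Safe}(\mathsf L)$ is empty or a variety.

Let $\mathfrak M_{\mathsf L}$ be the class of reflexive $\mathbf O$-models in which $\mathsf L_{\mathbf O}$ is true everywhere. By the canonical model construction, $\mathsf L_{\mathbf O}$ is strongly complete for this class.

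**Suppose that $\mathfrak E\subseteq\mathrm{Safe}(\mathsf L)$.** The definable sets of any $\mathcal M\in\mathfrak M_{\mathsf L}$ form a general frame for $\mathsf L$. The domain of an update of $\mathcal M$ is allowed, and so is the extension of each atom in it. Thus updates with frames in $\mathfrak E$ preserve $\mathfrak M_{\mathsf L}$.

Replacement therefore preserves validity on $\mathfrak M_{\mathsf L}$. This is proved by induction on the context, using closure at each dynamic modality. So $\mathsf L^!(\mathfrak E)$ is sound, and hence conservative. Strong completeness follows by reducing all formulas to $\mathcal L$.

**Suppose that $E\in\mathfrak E\setminus\mathrm{Safe}(\mathsf L)$.** Then there are a reflexive general frame $(F,\mathcal A)$ for $\mathsf L$, an allowed set $X$, and a theorem $\varphi(p_1,\dots,p_k)$ of $\mathsf L$ that fails at some $(w,s)\in X$ when each $p_j$ denotes an allowed set $Y^j\subseteq X$.

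Define $\mathcal M$ on $F$ as follows. Distinct variables $q_t$ and $q_{j,t}$ denote the sections $X_t$ and $Y^j_t$. All other variables, and all object sets, are empty. Then $\mathcal M\in\mathfrak M_{\mathsf L}$.

Choose distinct objects $o_t$ for $t\in S$, and fix an agent $i$. Let $\mathcal E$ have frame $E$, preconditions $q_t$, and $\mathsf{eff}^+_i(t)=\{o_t\}$, with no other effects. The update has domain $X$, and in it $\bigvee_t(\mathrm O_io_t\wedge q_{j,t})$ defines $Y^j$. Substituting these formulas for the $p_j$ gives some $\varphi'\in\mathsf L_{\mathbf O}$ such that $\mathcal M,w\not\models[\mathcal E,s]\varphi'$.

However, replacement applied to $\varphi'\leftrightarrow\top$, together with the reduction axiom for $\top$, proves $[\mathcal E,s]\varphi'$. Its reduction to $\mathcal L$ is then provable and false at $w$. So the system is not conservative.

**One agent.** KT is complete for finite trees with loops added: unravel a reflexive model up to the modal depth of the formula. If $\mathrm{Safe}(\mathsf L)$ contains all finite reflexive frames whose cycles are loops, these frames validate $\mathsf L$, so $\mathsf L=\mathrm{KT}$. In that case every finite reflexive frame is safe. This excludes rows six to nine of Table 2.

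Each of the other six rows is the class $\mathfrak E$ of finite frames of one of KT, KTB, S4, Grz, S5 and Triv. Each of these logics $\mathsf L$ is complete for its finite frames [7]. The models on $\mathfrak E$ are closed under updates with frames in $\mathfrak E$, so $\mathsf L^!(\mathfrak E)$ is sound for them, and hence conservative. Therefore $\mathfrak E\subseteq\mathrm{Safe}(\mathsf L)\subseteq\mathfrak E$.

Finally, $F_1\times F_1$ is an S4.2 frame, but its subframe without the top point is not. So the one-point frame is not safe for S4.2, and $\mathrm{Safe}(\mathrm{S4.2})$ is empty. ∎
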